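# Noisy Matrix Completion under Strongly Informative Missingness: Unbalanced Sharing Determines the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the joint low-rank model of Chen, Niu, Xu and Zhu (2026), a data matrix and its missingness pattern share $r_0$ row factors and $s_0$ column factors. When all observation probabilities are comparable, these numbers affect only the constant in the estimation error. We ask what they determine when the ratio $\pi_+/\pi_-$ of the extreme probabilities diverges. For missingness embeddings that are uniform on a sphere, we find the minimax rate and attain it in polynomial time. The rate depends on $\pi_+/\pi_-$ only through $\beta\asymp\log(\pi_+/\pi_-)$. Relative to uniform sampling with as many observations, the risk is multiplied by one of $1$, $\beta^{1/2}$, $\beta$, $\beta\log\beta$, $\beta^{3/2}$ and $\beta^2$. For generic coefficients, the factor is determined by $s_0-r_0$ and the latent dimension of the missingness, and it is $1$ exactly when $r_0=s_0$. Methods that do not rely on the shared structure can be worse by a factor $\beta^2$.

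## 1 Introduction

Noisy matrix completion estimates a low-rank target from some of its entries, observed with error. In rating data, the observed positions carry information of their own, since people mostly rate items close to their interests. Chen, Niu, Xu and Zhu (2026) describe this by a linear model of rank $K_1$ for the data and a logistic model of rank $K_2$ for the missingness, with $r_0$ row factors and $s_0$ column factors in common. For an $n\times p$ matrix with $p\asymp n$, they obtain mean squared error $O_P(\pi_+/(n\pi_-^2))$, where $\pi_-$ and $\pi_+$ bound the observation probabilities. This rate is optimal for bounded $\pi_+/\pi_-$, and they argue by counting parameters that sharing should not improve it.

However, $\pi_+/\pi_-$ is exponential in the strength of the missingness factors, so the guarantee is lost when the missingness is most informative. Each row is then observed on a small group of similar columns, and its other entries must be extrapolated. What does this extrapolation cost, and does it matter on which side of the matrix the factors are shared?

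Existing work on non-uniform sampling does not answer this question. The bounds of Klopp (2014) and Wang et al. (2021) are polynomial in $1/\pi_-$, and Foucart et al. (2021) control an error weighted by the sampling pattern. Entry-specific results cover monotone probabilities (Xi, Yu and Chen, 2024), additive and rank-one targets (Chen, Xi and Yu, 2024), and patterns with fully observed submatrices (Agarwal et al., 2026). Jedra et al. (2023) extract factors from the missingness, but their target has no factors of its own. The closest methods align overlapping submatrices (Bishop and Yu, 2014; Zheng and Tang, 2024; Zheng, De and Kunisky, 2026). There the blocks are given, and Zheng and Tang assume that they are well conditioned. Here the blocks are latent, and their degeneration drives the rate.

In this paper, we answer the question for spherical missingness embeddings. Let $N$ be the order of the number of observations per row, let $\beta\asymp\log(\pi_+/\pi_-)$, and suppose that $N$ exceeds a fixed power of $\beta\log n$. First, we determine the minimax risk for every shared linear structure, with no logarithmic gap. For generic coefficients, it is as follows.

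| Shared structure | Minimax risk |
|---|---|
| $r_0=s_0$ | $1/N$ |
| $r_0-s_0=1$ | $\beta^{1/2}/N$ |
| $r_0-s_0\ge2$, or $1\le s_0-r_0\le K_2-3$ | $\beta/N$ |
| $s_0-r_0=K_2-2\ge1$ | $\beta\log\beta/N$ |
| $s_0-r_0=K_2-1$ | $\beta^{3/2}/N$ |
| $s_0-r_0=K_2$ | $\beta^2/N$ |

Second, a polynomial-time estimator attains these rates without knowing $\beta$ or $N$. The result allows $\pi_-$ to be as small as $\exp(-n^c)$, and it allows polylogarithmic $N$ when $\beta$ is polylogarithmic. Third, joint modeling improves the rate. Under generic balanced sharing with $r_0=s_0\ge1$, giving up the link between the two models costs a factor of at least $\beta$, and at least $\beta^2$ under full sharing.

Section 2 gives the model, Section 3 the estimator, and Section 4 the results. Section 5 discusses limitations. The proofs are in the appendix.

## 2 A Joint Low-Rank Model with Strong Missingness Factors

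We observe a binary matrix $Z\in\{0,1\}^{n\times p}$ and the entries $Y_{ij}$ with $Z_{ij}=1$. Throughout, $p\asymp n$ and $n$ is sufficiently large.

**Notation.** For objects of fixed size, $|\cdot|$ is the Euclidean or Frobenius norm. For a vector or matrix with $n$ (or $p$) rows and a fixed number of columns, it is the Frobenius norm divided by $\sqrt n$ (or $\sqrt p$). For $n\times p$ matrices, $|A|=\|A\|_{\rm F}/\sqrt{np}$ and $|A|_{\rm op}=\|A\|_{\rm op}/\sqrt{np}$. Squared norms add over the components of a tuple, and inner products and adjoints refer to these norms. The symbol $\circ$ is the entrywise product, and $\sigma$ is the sigmoid function. Constants in $\lesssim$ and $\asymp$ depend only on quantities held fixed in Assumption 1.

### 2.1 Individual Low-Rank Models

Write $K=K_2$. Let $G\in\mathbb R^{n\times r}$ and $H\in\mathbb R^{p\times s}$ be the unified embeddings, where $r=K_1+K-r_0$ and $s=K_1+K-s_0$. We choose bases in which their first $K$ coordinates generate the missingness. Thus $G=(X\ U)$ and $H=(W\ V)$, with rows $g_i=(x_i,u_i)$ and $h_j=(w_j,v_j)$. We call $x_i,w_j$ the positions and $u_i,v_j$ the private coordinates. The model of Chen et al. (2026) becomes

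$$
\begin{aligned}
Y&=\Theta_1+E,&\Theta_1&=GLR^\top H^\top+\alpha_11_p^\top,\\
Z_{ij}&\overset{\rm ind}\sim{\rm Bernoulli}(\pi_{ij}),\quad\pi_{ij}=\sigma(\Theta_{2,ij}),&\Theta_2&=\beta XW^\top+\alpha_21_p^\top.
\end{aligned}\tag{1}
$$

Put $G_1=GL$, $H_1=HR$, $B=LR^\top$ and $P=(\pi_{ij})$. Let $\mathbb S$ be the unit sphere in $\mathbb R^K$.

**Assumption 1 (Data generating process).**

1. The dimensions $K_1\ge1$, $K\ge2$, $r,s$ and the matrices $L\in\mathbb R^{r\times K_1}$, $R\in\mathbb R^{s\times K_1}$ are fixed. Both matrices have rank $K_1$. The last $r-K$ rows of $L$ are linearly independent, as are the last $s-K$ rows of $R$.
2. All $x_i,u_i,w_j,v_j$ are independent, and the positions are uniform on $\mathbb S$. The $u_i$, when present, have a fixed density with bounded support and mean zero. The same holds for the $v_j$.
3. The intercepts are deterministic, with $|\alpha_{1,i}|\le M$ and $|\alpha_{2,i}+\beta-\log\rho|\le M$ for a fixed $M\ge1$. Here $\beta\ge2$ and $\rho\in(0,1]$ may depend on $n$.
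4. The noise is independent of $(G,H,Z)$. Its entries are independent, centered and sub-Gaussian with a fixed variance proxy $b^2>0$.

Part 1 is the full-rank condition of Chen et al. (2026). Part 3 gives

$$
\pi_{ij}\asymp\rho\exp(-\beta|x_i-w_j|^2/2),\qquad1-\pi_{ij}\asymp1.\tag{2}
$$

The probabilities therefore range from order $\rho e^{-2\beta}$ to order $\rho$. The orders of the average observation rate and of the number of observations per row are

$$
\bar\pi=\rho\beta^{-(K-1)/2},\qquad N=n\bar\pi.
$$

Positions of unit length separate heterogeneity in taste from heterogeneity in popularity. A column with $|w_j|=1/2$ would be observed only $O(n\rho e^{-\beta/2})$ times on average.

### 2.2 The Shared Linear Structure

Let $B_u$ consist of the last $r-K$ rows of $B$, let $B_v$ consist of its last $s-K$ columns, and let $B_{uv}$ be their common block. Define subspaces of $\mathbb R^K$ by

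$$
\mathcal A=\{a:(a,0)\in{\rm span}(B_u^\top)\},\qquad\mathcal A'=\{a:(a,0)\in{\rm span}(B_v)\}.
$$

Since $B_u^\top$ and $B_v$ are injective, their dimensions are

$$
k=r-K-{\rm rank}(B_{uv}),\qquad\ell=s-K-{\rm rank}(B_{uv}).\tag{3}
$$

For $a\in\mathcal A$, the feature $a^\top w_j$ barely varies over the columns that a given row observes, and the missingness does not reveal that row's loading on it. These are the directions that require extrapolation. The subspace $\mathcal A'$ plays the same role for columns. Their costs will be

$$
\varphi(k)=\begin{cases}1,&k=0,\\ \beta,&1\le k\le K-3,\\ \beta\log\beta,&k=K-2\ge1,\\ \beta^{3/2},&k=K-1,\\ \beta^2,&k=K,\end{cases}
\qquad
\psi(\ell)=\begin{cases}1,&\ell=0,\\ \beta^{1/2},&\ell=1,\\ \beta,&\ell\ge2.\end{cases}
$$

The two functions differ because model (1) has intercepts for rows only.

## 3 Model Estimation

We take $K_1,K,r,s$ as known. The estimator is one step of Fisher scoring from a spectral initialization, following Le Cam's one-step method. It uses spectral decompositions, regressions of fixed dimension and one linear system of size $O(n)$.

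### 3.1 Joint Estimation

Regard $\theta=(G,H,L,R,\alpha_1,\alpha_2)$ as an unconstrained parameter. Given initial estimates $\hat\theta$ and $\hat\beta$, compute $\hat\Theta_1$, $\hat\Theta_2$ and $\hat\pi_{ij}$ from (1). Let $\hat{\mathcal J}_m$ be the derivative of $\Theta_m$ in $\theta$ at $\hat\theta$, with $\beta$ fixed at $\hat\beta$. Put $\hat N=p^{-1}\sum_{ij}Z_{ij}$, and let $\hat\delta$ minimize

$$
\begin{aligned}
&\frac12\sum_{ij}\Big\{\hat\pi_{ij}(\hat{\mathcal J}_1\delta)_{ij}^2+\hat\pi_{ij}(1-\hat\pi_{ij})(\hat{\mathcal J}_2\delta)_{ij}^2\Big\}+\frac{p\hat N^{3/4}}2|\delta|^2\\
&\quad-\sum_{ij}\Big\{Z_{ij}(Y_{ij}-\hat\Theta_{1,ij})(\hat{\mathcal J}_1\delta)_{ij}+(Z_{ij}-\hat\pi_{ij})(\hat{\mathcal J}_2\delta)_{ij}\Big\}.
\end{aligned}\tag{4}
$$

This is a quadratic approximation to the sum of the two losses of Chen et al. (2026). The ridge term handles the indeterminacy of the factorization. The output $\check\Theta_1$ is $\hat\Theta_1+\hat{\mathcal J}_1\hat\delta$, with entries clipped to $[-\log n,\log n]$.

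### 3.2 Initialization: Local Estimation and Alignment

Write ${\rm unit}(a)=a/|a|$. If a step is undefined, or if $\hat\beta\notin[1,n]$, the procedure returns zero.

1. **Positions.** Split the rows into halves $I'$ and $I''$. Center each row of $Z[I',\cdot]$, form the matrix of its top $K$ right singular vectors, and normalize the rows of that matrix to obtain $\hat w_j^0$. Set
$$
\hat x_i^0={\rm unit}\Big(\sum_jZ_{ij}\hat w_j^0\Big)\quad(i\in I''),\qquad\hat w_j={\rm unit}\Big(\sum_{i\in I''}Z_{ij}\hat x_i^0\Big).
$$
For every $i$, fit a logistic regression of $(Z_{ij})_j$ on $(\hat w_j,1)$, with coefficients $(\hat b_i,\hat\alpha_{2,i})$. Set $\hat\beta=|\hat b_1|$ and $\hat x_i=\hat b_i/\hat\beta$. This determines $\hat\pi_{ij}$.

2. **Local blocks.** Let $\hat\varepsilon=\hat\beta^{-1/2}$, and take an $\hat\varepsilon$-net $\{o_a\}$ of $\mathbb S$ with $O(\hat\varepsilon^{-K})$ points. Let $I_a$ and $J_a$ be the rows and columns whose estimated positions are within $6\hat\varepsilon$ of $o_a$. Put $T_{ij}=Z_{ij}Y_{ij}/\hat\pi_{ij}$. In $\mathbb R^{J_a}$, let $\hat\Pi_a$ project onto the orthogonal complement of the constant vector and the top $K_1$ right singular vectors of the row-centered block $T[I_a,J_a]$. Extend $\hat\Pi_a$ by zero to $\mathbb R^p$.

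3. **Alignment.** Let $\hat H_1/\sqrt p$ contain the bottom $K_1$ orthonormal eigenvectors of $\sum_a\hat\Pi_a$ on $1_p^\perp$. For each $i$, choose $a$ with $i\in I_a$, and regress $(T_{ij})_{j\in J_a}$ on the corresponding rows of $(\hat H_1\ 1_p)$. The coefficients form $(\hat G_1\ \hat\alpha_1)$.

4. **Unified embeddings.** Let $\hat U/\sqrt n$ contain the top $r-K$ left singular vectors of the residual from regressing $\hat G_1$ on $\hat X$. Obtain $\hat L$ by regressing $\hat G_1$ on $(\hat X\ \hat U)$. Define $\hat V,\hat R$ from $\hat H_1,\hat W$ in the same way. Finally, project the rows of $\hat U$, $\hat V$ and $\hat\alpha_1$ onto centered balls of radius $\log n$.

Step 1 adapts the use of first-order spherical harmonics by Araya and De Castro (2019). Step 3 uses an alignment matrix of the kind introduced by Zhang and Zha (2004).

## 4 Theoretical Results

Let $\Lambda=\beta\log n$ and $\eta=N^{-1/2}$. All results assume Assumption 1 and

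$$
N\ge(\beta\log n)^{C_0},\tag{5}
$$

where $C_0$ is a sufficiently large constant depending only on $K$.

We write $a\preccurlyeq a'$ if $a\le\Lambda^Ca'$ for all large $n$, where $C$ depends only on $K$ and not on $C_0$. The symbol $\tilde O(a)$ denotes a quantity of norm $\preccurlyeq a$. The proofs use finitely many such exponents. We choose $C_0$ last, so that all terms $\tilde O(\eta^{1/4})$ tend to zero. "With high probability" means with probability $1-O(n^{-3})$.

### 4.1 Error Bound for Joint Estimation

Let $\mathcal J=(\mathcal J_1,\mathcal J_2)$ be the derivative of $(\Theta_1,\Theta_2)$ at the true parameter $\theta_*$. Define the information operator $\mathcal I$ by

$$
\langle\delta,\mathcal I\delta\rangle=\frac1{np\bar\pi}\sum_{ij}\Big\{\pi_{ij}(\mathcal J_1\delta)_{ij}^2+\pi_{ij}(1-\pi_{ij})(\mathcal J_2\delta)_{ij}^2\Big\}.\tag{6}
$$

Although most weights in (6) are exponentially small in $\beta$, the operator degenerates only polynomially.

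**Lemma 1 (Comparison of error metrics).** *With high probability over the embeddings, every $\delta$ satisfies*
$$
{\rm dist}^2(\delta,\ker\mathcal J)\preccurlyeq|\mathcal J\delta|^2\preccurlyeq\langle\delta,\mathcal I\delta\rangle.
$$

To measure the initial error, we allow changes of basis

$$
\mathcal T\theta=(G\Gamma_G^{-1},\,H\Gamma_H^{-1},\,\Gamma_GL\Gamma^\top,\,\Gamma_HR\Gamma^{-1},\,\alpha_1,\,\alpha_2),
$$

where $\Gamma_G={\rm diag}((\beta/\hat\beta)O,\Gamma_u)$, $\Gamma_H={\rm diag}(O,\Gamma_v)$, and $O$ is orthogonal. The pairs $(\theta,\hat\beta)$ and $(\mathcal T\theta,\beta)$ give the same matrices in (1).

**Assumption 2 (Accurate initialization).** With high probability, there is such a $\mathcal T$, with $\Gamma,\Gamma_G,\Gamma_H$ and their inverses of norm $O(1)$, for which $\Delta=\theta_*-\mathcal T\hat\theta$ has the following properties. Its norm is $\tilde O(\eta)$, all rows of its components are $\tilde O(1)$, and all rows of its $X$, $W$ and $\alpha_2$ components are $\tilde O(\eta)$.

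**Theorem 2.** *Under Assumption 2, uniformly over the intercepts and noise distributions,*
$$
\mathbb E\,\frac{\|\check\Theta_1-\Theta_1\|_{\rm F}^2}{np}\lesssim\frac{\varphi(k)+\psi(\ell)}N.
$$

The scoring step thus removes the unspecified powers of $\Lambda$ from the initial error. The proof shows that, to leading order, each row can be treated as if the columns were known, and conversely. Jochmans and Weidner (2019) establish an approximation of this type for additive fixed effects on networks.

For comparison, the bound $\pi_+/(n\pi_-^2)$ is of order at least $e^{4\beta}/(n\rho)$ here. Even after removing the factor $\pi_+/\pi_-$, as oracle inverse probability weighting does, $e^{2\beta}/(n\rho)$ would remain.

### 4.2 Error Bound for Initialization

**Proposition 3.** *The procedure of Section 3.2 satisfies Assumption 2.*

Hence Theorem 2 holds for the complete procedure under Assumption 1 and (5) alone.

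### 4.3 Minimax Rate and the Benefit of Sharing

Let $\mathcal R_n=\inf_{\hat\Theta}\sup\mathbb E|\hat\Theta-\Theta_1|^2$. The supremum is over the intercepts and noise distributions in Assumption 1, and the expectation includes the embeddings.

**Theorem 4.** *Whether or not the estimator knows $B$, $\beta$, $\rho$ and the embedding distributions,*
$$
\mathcal R_n\asymp\frac{\varphi(k)+\psi(\ell)}N.
$$
*For every admissible $(L,R)$, we have $k-\ell=s_0-r_0$. For Lebesgue-almost every $(L,R)$, we have $k=(s_0-r_0)_+$ and $\ell=(r_0-s_0)_+$.*

Unbalanced sharing therefore always costs a factor of at least $\beta^{1/2}$. Generic balanced sharing costs only a constant, whether all factors are shared or none.

To isolate the benefit of the link, we keep the distribution of $Z$ and slightly perturb the factors of the target. A method designed for general rank-$K_1$ targets must tolerate such perturbations.

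**Theorem 5.** *Replace the target by $\Theta_1'=(G_1+F)(H_1+F')^\top+\alpha_11_p^\top$, where $F$ and $F'$ are unknown and have entries of absolute value at most $N^{-1/4}$. Include $F,F'$ in the supremum. Even for estimators that know $G,H,L,R$,*
$$
\inf_{\hat\Theta}\sup\mathbb E|\hat\Theta-\Theta_1'|^2\gtrsim\frac{\varphi(s_0)+\psi(r_0)}N.
$$

When $r=s=K_1=K$, the rates in Theorems 4 and 5 are $1/N$ and $\beta^2/N$. Counting parameters misses this gap because the missingness supplies information in the directions where the observed values have almost none.

## 5 Discussion

Shared factors have two effects under strongly informative missingness. A shared column factor makes the regression for each row ill conditioned, while a shared row factor reveals one combination of that regression's coefficients. Generically these effects cancel in pairs, and the remaining imbalance determines the rate.

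The result has several limitations. First, we have not optimized $C_0$, and we make no claim when (5) fails. Errors accumulated in aligning the blocks may then affect the rate. Second, the initialization uses the uniform distribution of the positions, and other distributions would need another first step. Finally, the latent dimensions are fixed and known, and the guarantee concerns our one-step estimator. We do not know whether projected gradient descent attains the same rates.

## Appendix A. Preliminaries

Put $\varepsilon=\beta^{-1/2}$. We often use $n^{-1/2}\le\eta$ and $\bar\pi\le\rho\preccurlyeq\bar\pi$. We also use the theorems of Davis and Kahan (1970) and Wedin (1972): a perturbation of operator norm $e$ changes the projection onto a leading or trailing spectral subspace with gap $\gamma$ by $O(e/\gamma)$, and the same holds for leading singular subspaces.

### A.1 Local Moments

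For $o\in\mathbb S$, let $\mathbb E_o$ and ${\rm Var}_o$ refer to a position $w$ with density proportional to $e^{\beta o^\top w}$. Private coordinates keep their distribution and remain independent. For a subspace $\mathcal V\subset\mathbb R^K$, define

$$
q_{\mathcal V}(o)=\min_{a\in\mathcal V,\,|a|=1}{\rm Var}_o(a^\top w),\qquad q'_{\mathcal V}(o)=\min_{a\in\mathcal V,\,|a|=1}\mathbb E_o(a^\top w)^2.
$$

Both are set to $1$ when $\mathcal V=\{0\}$.

**Lemma 6.** *The above density, relative to the uniform distribution, is $\asymp\beta^{(K-1)/2}e^{\beta(o^\top w-1)}$. Moreover, $\beta^{-2}\lesssim q_{\mathcal V}\le q'_{\mathcal V}\le1$. If $o$ is uniform and $d=\dim\mathcal V$, then*
$$
\mathbb E[1/q_{\mathcal V}(o)]\asymp\varphi(d),\qquad\mathbb E[1/q'_{\mathcal V}(o)]\asymp\psi(d).
$$

*Proof.* Write $w=(1-t)o+w_\perp$. The variable $t\in[0,2]$ has density proportional to $e^{-\beta t}\{t(2-t)\}^{(K-3)/2}$. Rescaling by $\beta$ gives the normalizing constant, and shows that $\beta t$ converges with all moments to a Gamma variable of shape $(K-1)/2$. Hence, uniformly in $\beta\ge2$,

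$$
{\rm Var}(t)\asymp\beta^{-2},\qquad\mathbb E|w_\perp|^2\asymp\beta^{-1},\qquad\mathbb E(1-t)^2\asymp1.
$$

Given $t$, the vector $w_\perp$ is centered and isotropic in $o^\perp$. For unit $a$, it follows that

$$
{\rm Var}_o(a^\top w)\asymp\frac{1-(a^\top o)^2}\beta+\frac1{\beta^2},\qquad\mathbb E_o(a^\top w)^2\asymp(a^\top o)^2+\frac1\beta.
$$

For $d\ge1$, we obtain $q_{\mathcal V}(o)\asymp\beta^{-1}(D+\beta^{-1})$, where $D={\rm dist}^2(o,\mathcal V)$. If $d=K$, then $D=0$. Otherwise $D\sim{\rm Beta}((K-d)/2,d/2)$. Then $\mathbb E(D+\beta^{-1})^{-1}$ has order $\beta^{1/2}$, $\log\beta$ or $1$, according as $K-d$ is $1$, $2$ or at least $3$.

If $d\ge2$, some unit $a\in\mathcal V$ is orthogonal to $o$, so $q'_{\mathcal V}(o)\asymp\beta^{-1}$. If $d=1$, use $(a^\top o)^2\sim{\rm Beta}(1/2,(K-1)/2)$. ∎

### A.2 Concentration

The following statements hold with high probability.

**(C1)** Let $A$ be one of finitely many specified $n\times p$ matrices that have bounded entries and are functions of the embeddings. For $\Xi=A\circ(Z-P)$ or $\Xi=A\circ Z\circ E$, we have $|\Xi|_{\rm op}\preccurlyeq\bar\pi\eta$, and all row and column sums of $\Xi$ are $\tilde O(N\eta)$. Also $\max|E_{ij}|\preccurlyeq1$, and all row and column sums of $Z$ are $\asymp N$. In particular, $\|Z\|_{\rm op}\lesssim N$ and $\hat N\asymp N$.

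Indeed, given the embeddings, the entries of $\Xi$ are independent and centered, with $\mathbb E|\Xi_{ij}|^d\le d!\,C^d\rho$ for $d\ge2$. The matrix Bernstein inequality (Tropp, 2012, Theorem 6.2) then gives $\|\Xi\|_{\rm op}\lesssim\sqrt{n\rho\log n}+\log n$. The other claims follow from scalar Bernstein and sub-Gaussian bounds. For a row or column sum of $Z$, condition only on that row's or column's position.

**(C2)** For every $o\in\mathbb S$, the smallest eigenvalue of
$$
p^{-1}\sum_{j:\,|w_j-o|\le\varepsilon}(h_j,1)(h_j,1)^\top
$$
is $\succcurlyeq1$. The same holds for the rows, with $(x_i,g_i)$ in place of $(w_j,h_j)$.

It suffices to consider caps of radius $\varepsilon/2$ centered on a fixed $\varepsilon/2$-net. Such a cap has probability $\asymp\varepsilon^{K-1}$. Conditionally on the cap, the decomposition in Lemma 6 gives ${\rm Var}(t)\asymp\varepsilon^4$ and $\mathbb E|w_\perp|^2\asymp\varepsilon^2$. The expected matrix thus has smallest eigenvalue $\gtrsim\varepsilon^{K+3}$. Hoeffding's inequality bounds the deviation by $\tilde O(\eta)$.

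**(C3)** By Hoeffding's inequality, $G^\top G/n$ and $(H\ 1)^\top(H\ 1)/p$ are within $\tilde O(\eta)$ of their expectations. These expectations are fixed and positive definite, with vanishing cross blocks between $X$ and $U$, and between $W$, $V$ and $1$.

### A.3 From Local to Global Approximation

A *cover* is a family of $\tilde O(1)$ blocks $I_a\times J_a$ whose centers $o_a$ form a $2\varepsilon$-net of $\mathbb S$. We require $I_a$ and $J_a$ to contain all indices whose positions are within $5\varepsilon$ of $o_a$, and none farther than $7\varepsilon$. By (2), $\pi_{ij}\asymp\rho$ on every block.

**Lemma 7.** *Assume (C2), and let $\bar H$ be $(H_1\ 1)$ or $(W\ 1)$. Given a cover, let $\Pi_af$ be the residual from regressing $f\in\mathbb R^p$ on $\bar H$ over $J_a$, extended by zero. Then*
$$
{\rm dist}^2(f,{\rm span}\,\bar H)\preccurlyeq\sum_a|\Pi_af|^2.
$$

*Proof.* Denote the right side by $e^2$, and let $c_a$ be the regression coefficient on $J_a$. Call $a$ and $a'$ adjacent if $|o_a-o_{a'}|\le4\varepsilon$. This graph is connected because $\mathbb S$ is connected. For adjacent indices, $J_a\cap J_{a'}$ contains the columns within $\varepsilon$ of $o_a$. The restriction of $\bar H(c_a-c_{a'})$ to these columns has norm at most $2e$, so (C2) gives $|c_a-c_{a'}|\preccurlyeq e$.

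Paths have length $\tilde O(1)$, and hence $|c_a-c_1|\preccurlyeq e$ for all $a$. Since the $J_a$ cover all columns, $|f-\bar Hc_1|\preccurlyeq e$. ∎

## Appendix B. Proof of Lemma 1

We work on (C2) and (C3).

**Second inequality.** Fix a cover and put $e^2=\langle\delta,\mathcal I\delta\rangle$. The weights in (6) are $\gtrsim1$ on each block, so the restriction of $\mathcal J_1\delta$ to a block has norm $\lesssim e$. Write
$$
\mathcal J_1\delta=F\bar H^\top+G_1F'^\top,\qquad\bar H=(H_1\ 1).
$$
Multiplying block $a$ on the right by $\Pi_a$ removes the first term. By (C2), $G_1[I_a]$ has smallest singular value $\succcurlyeq\sqrt n$, so $|\Pi_aF'|\preccurlyeq e$.

Lemma 7 puts the columns of $F'$ within $\tilde O(e)$ of ${\rm span}\,\bar H$. Therefore $\mathcal J_1\delta=F''\bar H^\top+\tilde O(e)$ for some $F''$. Restricting to each block again and applying (C2) to $\bar H[J_a]$ gives $|F''|\preccurlyeq e$. Thus $|\mathcal J_1\delta|\preccurlyeq e$. The same argument with $(X,W)$ in place of $(G_1,H_1)$ treats $\mathcal J_2\delta$.

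**First inequality.** Divide $\mathcal J_2$ and $\delta\alpha_2$ by $\beta$, which changes the norms by at most a factor $\beta$. With $B_1=B$ and $B_2={\rm diag}(I_K,0)\in\mathbb R^{r\times s}$, we then have
$$
\mathcal J_m\delta=\delta G\,B_mH^\top+G\,\delta B_mH^\top+GB_m\delta H^\top+\delta\alpha_m1^\top,
$$
where $\delta B_1=\delta L\,R^\top+L\,\delta R^\top$ and $\delta B_2=0$.

Split $\delta G$ and $\delta\alpha_m$ into their projections on ${\rm span}\,G$ and residuals, marked by $\perp$. Split $\delta H$ in the same way using ${\rm span}(H\ 1)$. Let $\gamma$ collect the regression coefficients, $\delta L$ and $\delta R$. Then
$$
\mathcal J_m\delta=(\delta G^\perp B_m\ \ \delta\alpha_m^\perp)(H\ 1)^\top+GB_m(\delta H^\perp)^\top+G\,\Phi_m(\gamma)(H\ 1)^\top,
$$
where $\Phi=(\Phi_1,\Phi_2)$ is a linear map that does not depend on $n$.

The three terms are orthogonal. The matrices $(B_1\ B_2)$ and $(B_1^\top\ B_2^\top)$ have full row rank. Hence (C3) bounds all the residuals and $|\Phi(\gamma)|$ by $C|\mathcal J\delta|$. Finally, ${\rm dist}(\gamma,\ker\Phi)\lesssim|\Phi(\gamma)|$, and an element of $\ker\Phi$ with zero residuals defines an element of $\ker\mathcal J$. ∎

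## Appendix C. Proof of Theorem 2

Put $\tilde\theta=\mathcal T\hat\theta=\theta_*-\Delta$ and $\tilde\delta=\mathcal T\hat\delta$. Let $\tilde{\mathcal J}$ be the derivative of (1) at $\tilde\theta$, so that $\tilde{\mathcal J}\tilde\delta=\hat{\mathcal J}\hat\delta$. Define $\tilde{\mathcal I}$ by (6), using $\tilde{\mathcal J}$ and $\hat P=(\hat\pi_{ij})$.

Assumption 2 gives $\max|\hat\Theta_{2,ij}-\Theta_{2,ij}|\preccurlyeq\eta$. Since $\log\sigma$ is Lipschitz, $\hat\pi_{ij}/\pi_{ij}=1+\tilde O(\eta)$. Thus $\mathcal J$ and $\mathcal I$ have operator norms $\tilde O(1)$, while $\tilde{\mathcal J}-\mathcal J$ and $\tilde{\mathcal I}-\mathcal I$ have operator norms $\tilde O(\eta)$.

After division by $pN$, the normal equations of (4) read
$$
(\tilde{\mathcal I}+\mathcal M)\tilde\delta=S,\qquad S=\bar\pi^{-1}\tilde{\mathcal J}^*\big(Z\circ(Y-\hat\Theta_1),\,Z-\hat P\big),
$$
where $\mathcal M$ is symmetric with all eigenvalues $\asymp\eta^{1/2}$.

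**Step 1: Expansion of the score.** Let $\xi=\bar\pi^{-1}\mathcal J^*(Z\circ E,Z-P)$. The matrices $\mathcal J_m\delta$ have bounded rank, so (C1) gives $|\xi|\preccurlyeq\eta$. We claim that
$$
S=\xi+\tilde{\mathcal I}\Delta+\tilde O(\eta^2).\tag{7}
$$

By the same rank argument, replacing $\mathcal J$ by $\tilde{\mathcal J}$ in $\xi$ changes it by $\tilde O(\eta^2)$. Taylor expansion gives
$$
\begin{aligned}
P\circ(\Theta_1-\hat\Theta_1)&=\hat P\circ\tilde{\mathcal J}_1\Delta+\tilde O(\bar\pi\eta^2),\\
P-\hat P&=\hat P\circ(1-\hat P)\circ\tilde{\mathcal J}_2\Delta+\tilde O(\bar\pi\eta^2).
\end{aligned}
$$
The second expansion holds entrywise, by $|\sigma''|\le\sigma$ and the row bounds in Assumption 2. To prove (7), it remains to show that, for all $\delta$,
$$
\bar\pi^{-1}\big|\langle Z-P,\ (\Theta_1-\hat\Theta_1)\circ\tilde{\mathcal J}_1\delta\rangle\big|\preccurlyeq\eta^2|\delta|.\tag{8}
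$$

Substitute $\tilde\theta=\theta_*-\Delta$ and expand the entrywise product. It is a sum of boundedly many terms $c\,ff'^\top$. Here $c$ is a product of entries of the $L,R$ components of $\theta_*,\Delta,\delta$. The vectors $f\in\mathbb R^n$ and $f'\in\mathbb R^p$ are entrywise products of columns of the other components. Every term has exactly one factor from $\delta$ and at least one from $\Delta$. All factors other than the one from $\delta$ have entries $\tilde O(1)$. There are two cases.

- Suppose that all factors from $\delta$ and $\Delta$ lie in the same vector, say $f$. Then $f'$ is one of finitely many products of columns of $H$. By (C1), the entries of $(Z-P)f'/(p\bar\pi)$ are $\tilde O(\eta)$. By Cauchy–Schwarz, $n^{-1}\sum_i|f_i|\preccurlyeq\eta|\delta|$.
- Otherwise, $|c||f||f'|\preccurlyeq\eta|\delta|$, and we use $|Z-P|_{\rm op}\preccurlyeq\bar\pi\eta$.

Both cases give (8).

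**Step 2: Reduction to a linear statistic.** We have $\ker\mathcal I=\ker\mathcal J$ and $\xi\perp\ker\mathcal J$. By Lemma 1, the pseudoinverse $\mathcal I^+$ has norm $\tilde O(1)$. Thus $\delta^\circ=\mathcal I^+\xi$ satisfies $\mathcal I\delta^\circ=\xi$ and $|\delta^\circ|\preccurlyeq\eta$.

Put $e=\tilde\delta-\Delta-\delta^\circ$. By (7),
$$
(\tilde{\mathcal I}+\mathcal M)e=(\mathcal I-\tilde{\mathcal I})\delta^\circ-\mathcal M(\Delta+\delta^\circ)+\tilde O(\eta^2)=\tilde O(\eta^{3/2}).
$$
Since $\|\tilde{\mathcal I}-\mathcal I\|=o(\eta^{1/2})$, taking the inner product with $e$ gives
$$
\langle e,\mathcal Ie\rangle+\eta^{1/2}|e|^2\preccurlyeq\eta^{3/2}|e|.
$$
Hence $|e|\preccurlyeq\eta$, and Lemma 1 gives $|\mathcal Je|\preccurlyeq\eta^{5/4}$. Therefore
$$
\hat\Theta_1+\hat{\mathcal J}_1\hat\delta-\Theta_1=\tilde{\mathcal J}_1(\tilde\delta-\Delta)+\tilde O(\eta^2)=\mathcal J_1\delta^\circ+\tilde O(\eta^{5/4}).\tag{9}
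$$

**Step 3: Information in one row or column.** If $\delta$ is supported on the parameters $d=(\delta x,\delta u,\delta\alpha_1,\delta\alpha_2)$ of row $i$, write $\langle\delta,\mathcal I\delta\rangle=d^\top D_id/n$. Define $D_j'$ for column $j$ in the same way, with $p$ in place of $n$. Let $\bar D_i=\mathbb E[D_i\mid x_i]$ and $\bar D_j'=\mathbb E[D_j'\mid w_j]$. By (2) and Lemma 6,
$$
d^\top\bar D_id\asymp\mathbb E_{x_i}(\delta g^\top Bh+\delta\alpha_1)^2+\mathbb E_{x_i}(\beta\,\delta x^\top w+\delta\alpha_2)^2.\tag{10}
$$

The second term is $\gtrsim|\delta x|^2$, again by Lemma 6. We may therefore remove $\delta x$ from the first term at the cost of a constant. Writing $(a,a')=B_u^\top\delta u$, we obtain
$$
d^\top\bar D_id\gtrsim|\delta x|^2+{\rm Var}_{x_i}(a^\top w)+|a'|^2.
$$

Decompose $\delta u=z+z'$, with $z\in\ker B_{uv}^\top$ and $z'$ orthogonal to this kernel. Then $|z'|\lesssim|a'|$. Also $B_u^\top z=(a_0,0)$, where $a_0\in\mathcal A$, $|a_0|\asymp|z|$ and $|a-a_0|\lesssim|z'|$. Consequently,
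$$
q_{\mathcal A}(x_i)|z|^2\lesssim{\rm Var}_{x_i}(a_0^\top w)\lesssim{\rm Var}_{x_i}(a^\top w)+|a'|^2.
$$
The first term of (10) also gives $\delta\alpha_1^2\lesssim d^\top\bar D_id+|\delta g|^2$. Since $q_{\mathcal A}\le1$, we conclude that
$$
d^\top\bar D_id\gtrsim q_{\mathcal A}(x_i)\,(|\delta g|^2+\delta\alpha_1^2).\tag{11}
$$
The second term of (10) controls $\delta\alpha_2$ up to a power of $\beta$, so $\|\bar D_i^{-1}\|\preccurlyeq1$.

For a column, the quadratic form has order
$$
\mathbb E_{w_j}(g^\top B\,\delta h)^2+\beta^2\,\mathbb E_{w_j}(x^\top\delta w)^2.
$$
With $(a,a')=B_v\delta v$, this is $\gtrsim|\delta w|^2+\mathbb E_{w_j}(a^\top x)^2+|a'|^2$. Decomposing $\delta v$ along $\ker B_{uv}$ as above gives
$$
\delta h^\top\bar D_j'\,\delta h\gtrsim q'_{\mathcal A'}(w_j)|\delta h|^2.\tag{12}
$$

By Hoeffding's inequality, all $D_i-\bar D_i$ and $D_j'-\bar D_j'$ are $\tilde O(\eta)$ with high probability. Thus (11) and (12) also hold for $D_i$ and $D_j'$, and their inverses are $\tilde O(1)$.

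**Step 4: Variance of the linear statistic.** Condition on embeddings for which (C3), Lemma 1 and Step 3 hold. The entries of $Z\circ E$ and $Z-P$ are centered and uncorrelated, so
$$
{\rm Cov}(\xi)\le C\,\mathcal I/(pN)\tag{13}
$$
in the positive semidefinite order.

Write $\mathcal I=\mathcal D+\mathcal O$, where $\mathcal D$ acts as $D_i$ on row $i$, as $D_j'$ on column $j$, and as the identity on $(\delta L,\delta R)$. The operator $\mathcal O$ has two parts. The first couples rows to columns through a form $(np)^{-1}\sum_{ij}d_i^\top O_{ij}\,\delta h_j$ with $|O_{ij}|\preccurlyeq1$. The second involves $(\delta L,\delta R)$, and has bounded rank and norm $\tilde O(1)$. In our normalized inner products, the Hilbert–Schmidt norm of $\mathcal O$ is therefore $\tilde O(1)$.

Let $\delta^D=\mathcal D^{-1}\xi$. Then $\mathcal I(\delta^\circ-\delta^D)=-\mathcal O\delta^D$. Lemma 1 and (13) give
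$$
\mathbb E|\mathcal J(\delta^\circ-\delta^D)|^2\preccurlyeq\|\mathcal O\|_{\rm HS}^2\,\|\mathcal D^{-1}\|^2\,\|{\rm Cov}(\xi)\|\preccurlyeq\frac1{pN},
$$
and this is $o(1/N)$.

By (13), the component of $\delta^D$ in row $i$ has covariance at most $CD_i^{-1}/N$. Its component in column $j$ has covariance at most $CD_j'^{-1}/N$, and its $(L,R)$ component has mean square $\tilde O(1/(pN))$. The operator $\mathcal J_1$ has norm $O(1)$ and ignores $\delta\alpha_2$. Using (11) and (12), we obtain
$$
\mathbb E\big[|\mathcal J_1\delta^\circ|^2\mid G,H\big]\lesssim\frac1N\Big\{\frac1n\sum_i\frac1{q_{\mathcal A}(x_i)}+\frac1p\sum_j\frac1{q'_{\mathcal A'}(w_j)}\Big\}.
$$

By Lemma 6, the right side has expectation of order $\{\varphi(k)+\psi(\ell)\}/N$. The squared remainder in (9) is $o(1/N)$. Clipping cannot increase the error, and it limits the contribution of the exceptional events to $O(n^{-3}\log^2n)$. ∎

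## Appendix D. Proof of Proposition 3

**Step 1: A spectral gap.** Put $f_i(t)=\sigma(\beta t+\alpha_{2,i})$. By the Funk–Hecke formula, the kernel $f_i(x^\top w)$ acts on spherical harmonics of degree $d$ with eigenvalue
$$
\lambda_{i,d}=c_K\int_{-1}^1f_i(t)\,Q_{d,K}(t)(1-t^2)^{(K-3)/2}\,dt.
$$
Here $c_K>0$, and $Q_{d,K}$ is the Gegenbauer polynomial for the sphere in $\mathbb R^K$, normalized by $Q_{d,K}(1)=1$. We use two classical identities (see Atkinson and Han, 2012, Chapter 2):
$$
\begin{gathered}
\big\{(1-t^2)^{(K-1)/2}Q_{d-1,K+2}(t)\big\}'=-(K-1)(1-t^2)^{(K-3)/2}Q_{d,K}(t),\\
Q_{d-1,K+2}(t)=\mathbb E\big(t+\mathrm i\,\zeta\sqrt{1-t^2}\big)^{d-1},
\end{gathered}
$$
where $d\ge1$ and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{K+1}$.

The second identity gives $|Q_{d-1,K+2}(t)|\le1-(1-t^2)/3$ for $d\ge2$. Integrate by parts using the first identity. Since $f_i'>0$, we obtain, for all $d\ge2$,
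$$
\lambda_{i,1}-|\lambda_{i,d}|\gtrsim\int_{-1}^1f_i'(t)(1-t^2)^{(K+1)/2}\,dt\gtrsim\bar\pi/\beta.\tag{14}
$$
The last inequality uses the interval $1/(2\beta)\le1-t\le1/\beta$.

**Step 2: Positions.** Define
$$
\kappa(w,w')=\frac1{|I'|\rho^2}\sum_{i\in I'}\mathbb E\big[f_i(x^\top w)f_i(x^\top w')\big],
$$
with $x$ uniform and $|I'|$ the size of $I'$. Its eigenvalues $\mu_d$ are the averages of $\lambda_{i,d}^2/\rho^2$. By (14), $\mu_1-\sup_{d\ge2}\mu_d\succcurlyeq1$. Write $\kappa=\mu_0+\mu_1Kw^\top w'+\kappa_2$. The kernel $\kappa_2$ is bounded, positive semidefinite and orthogonal to affine functions.

Let $\mathsf K=(\kappa_2(w_j,w_{j'})/p)_{jj'}$. For a bounded positive semidefinite kernel, the largest eigenvalues of this matrix and of the integral operator differ by $O(\sqrt{\log n/p})$ with high probability (Rosasco, Belkin and De Vito, 2010). Thus $\|\mathsf K\|_{\rm op}\le\sup_{d\ge2}\mu_d+\tilde O(\eta)$. Hoeffding's inequality also gives $|\mathsf K(W\ 1)|\preccurlyeq\eta$.

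Consider the Gram matrix of the columns of $Z[I',\cdot]$, divided by $|I'|p\rho^2$. By (C1), replacing $Z$ by $P$ changes it by $\tilde O(\eta)$ in operator norm. By Hoeffding's inequality, the resulting entries are $\{\kappa(w_j,w_{j'})+\tilde O(\eta)\}/p$. After row centering, the Gram matrix therefore equals
$$
\mu_1\Pi_W+(I-\Pi_W)\mathsf K(I-\Pi_W)+\tilde O(\eta)
$$
in operator norm, where $\Pi_W$ projects onto ${\rm span}\,W$ and we used (C3).

The Davis–Kahan theorem shows that the top $K$ eigenvectors, multiplied by $\sqrt{p/K}$, equal $WO+\tilde O(\eta)$ for an orthogonal $O$. Normalizing the rows at most doubles this error. We rotate the estimates in the analysis so that $O=I$.

Bernstein's inequality gives
$$
\sum_jZ_{ij}w_j=p\lambda_{i,1}x_i+\tilde O(N\eta),\qquad\sum_{i\in I''}Z_{ij}x_i=\Big(\sum_{i\in I''}\lambda_{i,1}\Big)w_j+\tilde O(N\eta).
$$
Both coefficients are $\succcurlyeq N$ by (14). Given the embeddings, the rows in $I''$ are independent of $\hat W^0$. Another application of Bernstein's inequality gives $\sum_jZ_{ij}|\hat w_j^0-w_j|\preccurlyeq N\eta$ for all $i\in I''$. Hence $\max_i|\hat x_i^0-x_i|\preccurlyeq\eta$. Since the column sums of $Z$ are $O(N)$, we also get $\max_j|\hat w_j-w_j|\preccurlyeq\eta$.

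By (C1), the logistic loss of row $i$ now has gradient $\tilde O(N\eta)$ at $(\beta x_i,\alpha_{2,i})$. On the unit ball around this point, the columns with $|w_j-x_i|\le\varepsilon$ have linear predictor $\log\rho+O(1)$. By (C2), the Hessian has smallest eigenvalue $\succcurlyeq N$ on this ball. Convexity places the minimizer within $\tilde O(\eta)$ of its center. Thus, uniformly,
$$
|\hat\beta-\beta|+|\hat x_i-x_i|+|\hat\alpha_{2,i}-\alpha_{2,i}|+|\hat\pi_{ij}/\pi_{ij}-1|\preccurlyeq\eta.
$$
In particular, the estimated blocks form a cover.

**Step 3: Alignment.** Every block lies in the set $\{(i,j):|x_i-w_j|\le14\varepsilon\}$, on which $\pi_{ij}\asymp\rho$. Apply (C1) to the restriction of $Z_{ij}Y_{ij}/\pi_{ij}-\Theta_{1,ij}$ to this set. Its normalized operator norm is $\tilde O(\eta)$, and this bound passes to all submatrices, including data-dependent ones.

Replacing $\pi_{ij}$ by $\hat\pi_{ij}$ changes each of these entries by at most $\tilde O(\eta)Z_{ij}/\rho$. Since $\|Z\|_{\rm op}\lesssim N$, entrywise domination gives
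$$
\|(T-\Theta_1)[I_a,J_a]\|_{\rm op}\preccurlyeq\eta\sqrt{np}\qquad\text{for all }a.\tag{15}
$$

The row-centered block of $\Theta_1$ has rank $K_1$, and its nonzero singular values are $\succcurlyeq\sqrt{np}$ by (C2). Wedin's theorem gives $\|\hat\Pi_a-\Pi_a\|_{\rm op}\preccurlyeq\eta$, where $\Pi_a$ is defined from $(H_1\ 1)$. By Lemma 7, $\sum_a\Pi_a$ has kernel ${\rm span}(H_1\ 1)$, and its other eigenvalues are $\succcurlyeq1$. The Davis–Kahan theorem and (C3) yield
$$
\hat H_1=H_1\Gamma+\tilde O(\eta),\qquad\|\Gamma\|+\|\Gamma^{-1}\|\lesssim1.
$$

The design $(\hat H_1\ 1)[J_a]$ consequently has smallest singular value $\succcurlyeq\sqrt p$. By (15), the matrix of regression errors on $I_a$ has operator norm $\preccurlyeq\eta\sqrt n$. It has only $K_1+1$ columns, so the same bound holds in Frobenius norm. Summing over the blocks gives
$$
\hat G_1=G_1\Gamma^{-\top}+\tilde O(\eta),\qquad\hat\alpha_1=\alpha_1+\tilde O(\eta).
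$$

**Step 4: Unified embeddings.** Let $L_u$ be the last $r-K$ rows of $L$. By (C3), the residual of $\hat G_1$ on $\hat X$ is $UL_u\Gamma^{-\top}+\tilde O(\eta)$. Since $L_u$ has full row rank, Wedin's theorem gives $\hat U=U\Gamma_u+\tilde O(\eta)$, with $\Gamma_u$ and its inverse bounded. The last regression is well conditioned, so $\hat L=\Gamma_G^{-1}L\Gamma^{-\top}+\tilde O(\eta)$.

In the same way, $\hat V=V\Gamma_v+\tilde O(\eta)$ and $\hat R=\Gamma_H^{-1}R\Gamma+\tilde O(\eta)$. The final projections are onto balls containing the transformed true rows. They preserve these errors and supply the remaining row bounds in Assumption 2. ∎

## Appendix E. Proofs of Theorems 4 and 5

We use an averaged form of Le Cam's two-point argument. Suppose that $\zeta$ has density $f$, the data have law $\mathbb P_\zeta$, and the target $\mu(\zeta)$ is affine in $\zeta$. Suppose that a shift $t$ satisfies
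$$
\int\min\{f(\zeta),f(\zeta+t)\}\,d\zeta\ge\tfrac12,\qquad\sup_\zeta{\rm KL}(\mathbb P_\zeta,\mathbb P_{\zeta+t})\le\tfrac12.\tag{16}
$$
By Pinsker's inequality, the squared-error risks at $\zeta$ and $\zeta+t$ sum to at least $|\mu(t)-\mu(0)|^2/4$. Integrating against half the minimum in (16) shows that the Bayes risk is at least $|\mu(t)-\mu(0)|^2/16$.

**Proof of Theorem 4.** The upper bound follows from Theorem 2 and Proposition 3. For the lower bound, take $N(0,b^2)$ noise and $\alpha_{2,i}=\log\rho-\beta$. Give the $\alpha_{1,i}$ independent uniform priors on $[-1,1]$.

Fix a row $i$, and condition on all parameters other than $\zeta=(u_i,\alpha_{1,i})$. Suppose first that $k\ge1$. Let $a\in\mathcal A$ be a unit vector attaining $q=q_{\mathcal A}(x_i)$, and let $z$ solve $B_u^\top z=(a,0)$. For a small constant $c>0$, take
$$
t=c(Nq)^{-1/2}\big(z,\,-a^\top\mathbb E_{x_i}w\big).
$$
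This shift preserves the law of $Z$ and changes only row $i$ of the target, by
$$
d_j=c(Nq)^{-1/2}a^\top(w_j-\mathbb E_{x_i}w).
$$

We have $|t|\lesssim\beta/\sqrt N\to0$. Continuity of translation in $L^1$ therefore gives the first condition in (16). The divergence is $\sum_j\pi_{ij}d_j^2/(2b^2)$, whose expectation given $x_i$ is $O(c^2)$ by (2) and Lemma 6. For small $c$, the second condition holds with conditional probability at least $3/4$.

By (C3), $p^{-1}\sum_jd_j^2\gtrsim1/(Nq)$ with conditional probability tending to one. The Bayes risk of row $i$ is thus
$$
\gtrsim N^{-1}\mathbb E[1/q_{\mathcal A}(x_i)]\asymp\varphi(k)/N.
$$
If $k=0$, shift only $\alpha_{1,i}$, by $c/\sqrt N$, to obtain the same conclusion. Averaging over the rows gives $\mathcal R_n\gtrsim\varphi(k)/N$.

If $\ell\ge1$, repeat the argument for column $j$ with $\zeta=v_j$. Choose a unit $a\in\mathcal A'$ attaining $q'=q'_{\mathcal A'}(w_j)$, solve $B_vz=(a,0)$, and shift by $c(Nq')^{-1/2}z$. Entry $i$ of the column changes by $c(Nq')^{-1/2}a^\top x_i$. The expected divergence is again $O(c^2)$, and the mean squared change is $\gtrsim1/(Nq')$ by (C3). Hence $\mathcal R_n\gtrsim\psi(\ell)/N$. For $\ell=0$, this follows from the row bound.

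Finally, (3) gives $k-\ell=r-s=s_0-r_0$. The block $B_{uv}$ is a product of matrices of sizes $(r-K)\times K_1$ and $K_1\times(s-K)$, with $K_1\ge\max(r,s)-K$. Its rank is therefore $\min(r,s)-K$ for almost every $(L,R)$. ∎

**Proof of Theorem 5.** Use the same noise and intercepts. First set $F'=0$, and give the entries of $F$ independent uniform priors on $[-N^{-1/4},N^{-1/4}]$. Apply the row argument with $\zeta$ consisting of row $i$ of $F$ and $\alpha_{1,i}$. The matrix $R$ replaces $B_u^\top$, so $\mathcal A$ is replaced by
$$
\{a:(a,0)\in{\rm span}\,R\},
$$
which has dimension $K_1-(s-K)=s_0$. The shifts are $O(\beta/\sqrt N)=o(N^{-1/4})$, so the first condition in (16) still holds. This gives the lower bound $\varphi(s_0)/N$.

Next set $F=0$ and put the same prior on $F'$. The column argument applies with $\{a:(a,0)\in{\rm span}\,L\}$, which has dimension $r_0$, and gives $\psi(r_0)/N$. Both arguments condition on $G$ and $H$, so they also apply to estimators that know them. ∎
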